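# On the identifiability of belief rule based systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belief rule based (BRB) systems are usually trained on one numerical output per input, and the trained belief degrees are then read as knowledge. This presupposes that the output determines the rules. We study that question for complete rule bases with generic belief degrees and utilities. Suppose there are $M\ge2$ attributes, each with at least four referential values, and $N$ consequent elements, where $3\le N\le 2^M+1$. We prove that the output function determines the whole system among systems of the same or smaller size, up to relabelling and a common scaling of the rule weights. Even the ranking of inputs by their outputs suffices, up to an affine change of the utilities. For one attribute and $N\ge4$, uniqueness fails. For large $M$, on every grid, the transition from uniqueness to non-uniqueness occurs at $\log_2N=M^2-\tfrac12M\log_2M+O(M)$. Finally, we consider generic tree-structured hierarchies that pass numerical outputs between rule bases and have no idle rules. Under corresponding size conditions, the final output determines the tree and every hidden rule, up to the scales of the intermediate variables.

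**Keywords:** Belief rule base; Evidential reasoning; Identifiability; Interpretability; Hierarchical system

## 1. Introduction

A belief rule based (BRB) system attaches to each IF–THEN rule a belief distribution over consequent elements, and combines the activated rules by the evidential reasoning (ER) approach [18]. Such systems are used in engineering, medicine and decision support [6]. They are commonly trained by fitting a single number, the expected utility of the combined distribution, to observed outputs [4,19]. Chen et al. [3] analysed the resulting functions and their approximation capability. They observed that training spreads the belief degrees over many consequent elements, and they named transparency as an advantage over black-box models. They also asked for a study of the inference mechanisms of hierarchical systems. Later work has proposed criteria that a rule base should meet to be interpretable [2].

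A trained rule can be read as a finding about the data only if a different rule could not have produced the same outputs. This is not automatic. If the ER approach is replaced by weighted averaging, as in [11], each belief distribution affects the numerical output only through its expected utility and is otherwise arbitrary. Two questions therefore underlie the claim of transparency.

1. Does the numerical output of a BRB system determine its belief rules, and how many consequent elements can it resolve?
2. Does the final output of a hierarchical BRB system determine its structure and its hidden rule bases?

Corresponding questions were answered for neural networks by Sussmann [15] and Fefferman [8], and for latent class models by Allman et al. [1]. We know of no such result for BRB systems.

We answer both questions for generic systems with complete rule bases, compared with arbitrary systems that have no more referential values and consequent elements. Theorems 1 and 2 give positive and negative answers to the first question, with bounds on $\log N$ that agree in their two leading terms. The positive answer covers the architecture of the gas furnace model in [3], and the negative answer covers the architectures of both single-input examples there. Theorem 3 answers the second question positively for trees that pass numerical outputs, have no idle rules and satisfy similar size conditions.

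Three ideas in the proofs have precedents. Passing from finitely many solutions to a unique one is a theme of rigidity theory [16] and of its applications to matrix and tensor completion [5,14]. Proving a rank bound by degeneration to monomials follows the idea of Draisma [7]. Detecting nested functions through ratios of partial derivatives goes back to Leontief [13].

Section 2 describes the model. Section 3 shows what the output reveals about the inference mechanism. Sections 4 and 5 treat single-layer and hierarchical systems. Section 6 gives examples, and Section 7 concludes. Two auxiliary lemmas are proved in the appendices.

## 2. Description of belief rule based systems

### 2.1. Belief rule base

We use the numerical model of [3]. For $i=1,\dots,M$, the attribute $x_i$ has referential values $A_{i,1}<\dots<A_{i,J_i}$, where $J_i\ge2$. These form a grid that divides the input box $U=\prod_i[A_{i,1},A_{i,J_i}]$ into *local regions*.

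There is one rule for each of the $K=\prod_iJ_i$ grid points $k$. It has a weight $\theta_k>0$ and belief degrees $\beta_{n,k}\ge0$ with $\sum_{n=1}^N\beta_{n,k}=1$. The $n$th consequent element has a real utility $u_n$. The attribute weights $\delta_i\in(0,1]$ are common to all rules. They may be normalised to have maximum 1, but this is not required.

### 2.2. Inference using the ER approach

Let $\alpha_{i,j}(x_i)$ be the piecewise linear matching degree that equals 1 at $A_{i,j}$ and 0 at the other referential values. The activation weights are

$$w_k=\frac{\theta_k\prod_i\alpha_{i,k_i}^{\delta_i}}{\sum_l\theta_l\prod_i\alpha_{i,l_i}^{\delta_i}}.\tag{1}$$

For a vector $z=(z_k)$ indexed by the rules, define the following function of the input:

$$\varphi(z)=\prod_k(1-w_k+z_kw_k)-\prod_k(1-w_k).\tag{2}$$

Write $\beta_n=(\beta_{n,k})_k$. The analytical ER formula [3,17] gives the numerical output

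$$f=\frac PQ,\qquad P=\sum_nu_n\varphi(\beta_n),\qquad Q=\sum_n\varphi(\beta_n)>0.\tag{3}$$

The output is continuous on $U$ and analytic inside each local region. We use the symbol $f$ for the system as well as its output. Primes always refer to a second system.

### 2.3. Generic and equivalent systems

Two systems are *equivalent* if they differ only by a relabelling of the consequent elements and a common factor in the rule weights. A system $f'$ is *no larger* than $f$ if it has the same input box, $J_i'\le J_i$ for all $i$, and $N'\le N$.

Let $\mathbb F$ be the field generated over $\mathbb Q$ by the rule weights and referential values of $f$. We call $f$ *generic* if $N\ge3$ and the numbers $u_1,\dots,u_N$ and $\beta_{n,k}$ ($n<N$) are algebraically independent over $\mathbb F$. For every grid and every choice of weights, almost all belief degrees and utilities are generic. No genericity is assumed of $f'$.

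In the proofs we allow complex parameters, subject to $\sum_n\beta_{n,k}=1$. A Zariski-open condition defined over $\mathbb F$, such as full rank of a polynomial matrix, holds at every generic point once it holds at one complex point.

Finally, $f'$ has the *same contours* as $f$ if $\nabla f'$ is a non-zero multiple of $\nabla f$ almost everywhere on some open box $U_0\subseteq U$ that meets every local region of $f$.

## 3. Inference mechanisms revealed by the output

### 3.1. Rational structure of a local region

Consider an $m$-dimensional face of a local region, possibly the region itself. Only its $q=2^m$ vertices are activated, and we label them by $k\in\{0,1\}^m$. For each attribute that varies on the face, put $t_i=((x_i-A_{i,j})/(A_{i,j+1}-x_i))^{\delta_i}$. Then

$$w_k=v_k/Z,\qquad v_k=\theta_kt^k,\qquad Z=\sum_kv_k.\tag{4}$$

Any vertex can be made the origin by substitutions $t_i\mapsto1/t_i$. Define

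$$a_k=\sum_nu_n\beta_{n,k},\qquad a_{kl}=\sum_nu_n\beta_{n,k}\beta_{n,l},\qquad b_{kl}=\sum_n\beta_{n,k}\beta_{n,l}.\tag{5}$$

On the face, $f$ is the rational function $G(t)=\tilde P/\tilde Q$, where $\tilde P=Z^qP$ and $\tilde Q=Z^qQ$ are polynomials of degree at most $q$ in each variable. By Eq. (2), their corner coefficients are

$$[t^{qk}]\tilde P=a_k\theta_k^q,\qquad[t^{qk}]\tilde Q=\theta_k^q.\tag{6}$$

For an edge from $k$ to $l$, the polynomials are

$$\tilde P_{kl}=a_k\theta_k^2+a_{kl}\theta_k\theta_lt+a_l\theta_l^2t^2,\qquad\tilde Q_{kl}=\theta_k^2+b_{kl}\theta_k\theta_lt+\theta_l^2t^2.\tag{7}$$

Since $0\le b_{kl}\le1$, the quadratic $\tilde Q_{kl}$ has no real root. The derivative of $\tilde P_{kl}/\tilde Q_{kl}$ at $t=0$ is

$$d_{kl}=\frac{\theta_l}{\theta_k}\sum_n(u_n-a_k)\beta_{n,k}\beta_{n,l}.\tag{8}$$

For a generic system, $d_{kl}$ is a non-constant function of the belief distribution of rule $l$, because its coefficients sum to zero and are not all zero. In particular $d_{kl}\ne0$.

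**Lemma 1 (Visibility property).** *Let $f$ be generic, and write $R_{ij}=\partial_if/\partial_jf$ for $i\ne j$.*

*(i) Each $\partial_if$ is non-zero almost everywhere.*

*(ii) Let $A$ be an interior referential value of $x_i$. On almost every line parallel to the $i$th axis, $f$ is not differentiable at $x_i=A$, and $R_{ij}$ has no meromorphic extension to that point.*

*(iii) If $i,j,h$ are distinct, there is no open set on which $R_{ij}$ is independent of $x_h$.*

**Proof.** Part (i) follows from analyticity and $d_{kl}\ne0$.

For (ii), let $\ell_\pm$ be the lengths of the two intervals adjacent to $A$. On the two sides of $A$,

$$\partial_if=\pm\delta_i|x_i-A|^{\delta_i-1}(c_\pm+o(1)),$$

where $c_\pm$ are rational functions of the remaining variables $t_j$. At a vertex $k$ with neighbours $l_\pm$ in direction $i$, they equal $\ell_\pm^{-\delta_i}d_{kl_\pm}$. Hence $c_+\ne0$ on almost every line. If $\delta_i=1$, genericity also gives $c_++c_-\ne0$ on almost every line. Thus $\partial_if$ has a singularity of fractional order when $\delta_i<1$, and a jump when $\delta_i=1$. On almost every line, $\partial_jf$ has the same non-zero limit from both sides. This proves (ii).

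If (iii) failed, the rational function $(\partial G/\partial t_i)/(\partial G/\partial t_j)$ would be independent of $t_h$ in some local region. Let $e_i$ denote the unit vectors. The value of this function at the vertex $0$ is $d_{0e_i}/d_{0e_j}$, which depends on rule $e_i$. Its value at the vertex $e_h$ does not involve that rule. Equality of the two values contradicts genericity. ∎

### 3.2. Recovery of the normalising factor

We next show that the numerator and denominator of Eq. (3) can be recovered separately. We use Bertini's theorem [10] in the following form. If complex polynomials have no common factor and define a rational map to projective space whose image has dimension at least two, then a general linear combination of them is irreducible.

**Lemma 2 (Irreducibility property).** *Let $f$ be generic with $M\ge2$. Fix a local region and positive integers $p_i$, and write $s^p=(s_1^{p_1},\dots,s_M^{p_M})$. For all but finitely many $c$, the polynomial $(\tilde P-c\tilde Q)(s^p)$ is irreducible over $\mathbb C$ and has degree $qp_i$ in $s_i$.*

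**Proof.** Regard polynomials of degree at most $qp_i$ in $s_i$ as multihomogeneous forms. The reducible forms, with zero, make up a Zariski-closed cone defined over $\mathbb Q$. A polynomial lies outside this cone exactly when it is irreducible and has the full degrees. It suffices to find one complex parameter point at which $\tilde P(s^p)$ is outside the cone. The same then holds at generic points, and the line of polynomials $(\tilde P-c\tilde Q)(s^p)$ meets the cone finitely often.

Take $u=(1,0,\dots,0)$ and $\beta_1=\varepsilon z$. As $\varepsilon\to0$,

$$\tilde P/\varepsilon\to\sum_kz_kF_k,\qquad F_k=v_k\prod_{l\ne k}(Z-v_l).$$

No variable divides $F_0$. Any other irreducible factor common to all $F_k$ would divide two of the polynomials $Z-v_l$, and hence a difference $v_l-v_k$. This difference is a monomial times an irreducible binomial. The binomial has a zero with positive coordinates, where $Z-v_l>0$. So the $F_k$ have no common factor, and this persists under the finite map $s\mapsto s^p$.

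The map $(F_k)_k$ sends two adjacent edges into distinct coordinate lines, with Zariski-dense images. The closure of its image is irreducible, so it has dimension at least two. By Bertini's theorem, $\sum_kz_kF_k(s^p)$ is irreducible for general $z$, and its corner coefficients $z_k\theta_k^q$ are non-zero. Therefore $\tilde P(s^p)$ is outside the cone for small $\varepsilon\ne0$. ∎

**Lemma 3 (Recovery property).** *Let $f$ be generic and let $f'$ be no larger. Suppose that either $M=1$ and $f'=f$ on $U$, or $M\ge2$ and $f'$ has the same contours as $f$. Then the systems have the same referential values, the same attribute weights and proportional rule weights. After an invertible affine change of the utilities of $f'$, we have $P'=P$ and $Q'=Q$ on $U$.*

**Proof.** *Referential values.* Away from its own referential hyperplanes, $f'$ is analytic and the ratios of its partial derivatives are meromorphic. By Lemma 1(ii), every referential value of $f$ is one of $f'$. Since $J_i'\le J_i$, the grids coincide. On each local region we can therefore write $f=G(t)$ and $f'=G'(t^\kappa)$, where $\kappa_i=\delta_i'/\delta_i$ and powers are taken coordinatewise.

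*One attribute.* Both $G$ and $G'$ are non-constant and their denominators have no real root, so both have degree exactly two. Since $d_{kl}\ne0$, comparison of orders at $t=0$ gives $\kappa=1/p$ for a positive integer $p$. Comparison of degrees in $G(s^p)=G'(s)$ gives $p=1$. The denominators in Eq. (7) are then proportional, which determines $\theta_l/\theta_k$. All the claims follow.

*Attribute weights for $M\ge2$.* By analyticity, the gradients are parallel throughout each local region. With $D_i$ denoting the $i$th variable times its partial derivative,

$$\frac{D_iG}{D_jG}(t)=\frac{\kappa_i}{\kappa_j}\,\frac{D_iG'}{D_jG'}(t^\kappa).$$

Fix general values of the other variables and let $t_i\to0$. By Eq. (8), the left side has order exactly one. The order of the right side is an integer multiple of $\kappa_i$. Thus $\kappa_i=1/p_i$ for a positive integer $p_i$.

Now $G'(s)$ is constant on the local level hypersurfaces of $G(s^p)$. For every $c$ in some interval there is therefore a $c'$ such that the non-zero polynomial $\tilde P'-c'\tilde Q'$ vanishes on a smooth real hypersurface inside the zero set of $(\tilde P-c\tilde Q)(s^p)$. By Lemma 2, the latter polynomial divides the former for infinitely many $c$. Comparing degrees gives $qp_i\le q$. Hence $\delta'=\delta$ and the two polynomials are proportional. It follows that $\tilde P',\tilde Q'$ span the same space as $\tilde P,\tilde Q$.

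*Rule weights and scale.* Write $\tilde Q'=\lambda\tilde P+\mu\tilde Q$. Restriction to an edge gives

$$(\theta_k'+\theta_l't)^{q-2}\tilde Q'_{kl}=(\theta_k+\theta_lt)^{q-2}(\lambda\tilde P_{kl}+\mu\tilde Q_{kl}).$$

Since $q>2$ and $\tilde Q'_{kl}$ has no real root, $\theta_l'/\theta_k'=\theta_l/\theta_k$. This holds on all edges, so we may rescale to have $\theta'=\theta$. Eq. (6) then gives $\lambda a_k+\mu=1$ at every vertex. The $a_k$ are distinct, so $\lambda=0$ and $\mu=1$.

Thus $Q'=Q$, and on each local region $f'$ is a non-constant affine function of $f$. Adjacent regions share a facet on which $f$ is non-constant, so this affine function is the same everywhere. Applying its inverse to the utilities of $f'$ gives $P'=P$. ∎

## 4. Identifiability of BRB systems

**Theorem 1 (Identifiability theorem).** *Let $f$ be a generic BRB system, so that $N\ge3$, and let $f'$ be any BRB system no larger than $f$. Assume one of the following, where $M_0$ is an absolute constant:*

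*(a) $M\ge2$, all $J_i\ge4$, and $N\le2^M+1$;*

*(b) $M\ge3$ and $N\le2^{M-1}+1$;*

*(c) $M\ge M_0$ and $N\le\big(2^M/(120\sqrt M)\big)^M$;*

*(d) $M=1$, $J_1\ge10$ and $N=3$.*

*If $f'=f$ on $U$, the two systems are equivalent. In cases (a)–(c), if $f'$ merely has the same contours as $f$, they are equivalent after an affine change of the utilities of $f'$.*

By Lemma 1(i), the last statement applies whenever $f'$ is a strictly increasing function of $f$. The ranking of the inputs therefore determines all the belief degrees.

**Theorem 2 (Limit of identifiability).** *Let $f$ be generic. Suppose that $M=1$ and $N\ge4$, or that $M=2$ and $N\ge16$, or that $N\ge(7\cdot2^M/\sqrt M)^M$. Then a continuum of inequivalent systems has the same referential values, weights, utilities and output as $f$.*

The idea behind Theorem 1 is as follows. We show that a small block of rules can be replaced in only finitely many ways without changing $P$ and $Q$. Replacements in two disjoint blocks must then be chosen independently of each other. But an edge joining the blocks reveals the inner products $a_{kl}$ and $b_{kl}$, and independent replacements can preserve both only by relabelling.

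### 4.1. From local to global uniqueness

A *block* is a face of a local region or, when $M=1$, a run of consecutive rules. Let $\Psi_B$ map the utilities and the belief degrees in a block $B$ to the coefficients of $\tilde P,\tilde Q$ on that face, or on the edges of that run. This is a polynomial map defined over $\mathbb F$. We call $B$ *rigid* if the differential of $\Psi_B$ is injective at some complex point, and hence at every generic point.

**Lemma 4.** *Let $f$ be generic. Let $f'$ have the same grid, weights and number of consequent elements, with $P'=P$ and $Q'=Q$. Suppose adjacent rules $k$ and $l$ lie in disjoint rigid blocks $B_1$ and $B_2$. Then $u'$ is a permutation of $u$. Under the unique relabelling that makes $u'=u$, rules $k$ and $l$ are the same in both systems.*

**Proof.** Let $\pi,\pi'$ be the free parameters of the two systems in a rigid block $B$, and let $d$ be their number. By rigidity and genericity, $\mathbb F(\Psi_B(\pi))$ has transcendence degree $d$ over $\mathbb F$. It is contained in $\mathbb F(\pi')$, whose transcendence degree is at most $d$. Hence $\pi'$ is algebraic over $\mathbb F(\Psi_B(\pi))$, and so over $\mathbb F(\pi)$.

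Let $L$ be the algebraic closure of $\mathbb F(u)$ in $\mathbb C$. Let $L_i$ be the algebraic closure of the field generated by $L$ and the belief degrees of $f$ in $B_i$. The fields $L_1,L_2$ are algebraically independent over the algebraically closed field $L$. They are therefore linearly disjoint over $L$ [12, Ch. VIII, §4], which means that multiplication $L_1\otimes_LL_2\to\mathbb C$ is injective. In particular, each $u_n'$ lies in $L_1\cap L_2=L$.

By Eq. (7), $b'_{kl}=b_{kl}$ and $a'_{kl}=a_{kl}$. Consequently, in $L_1\otimes_LL_2$,

$$\sum_n\beta'_{n,k}\otimes\beta'_{n,l}=\sum_n\beta_{n,k}\otimes\beta_{n,l},\qquad\sum_nu_n'\beta'_{n,k}\otimes\beta'_{n,l}=\sum_nu_n\beta_{n,k}\otimes\beta_{n,l}.\tag{9}$$

The $N$ belief degrees of a rule of $f$ are linearly independent over $L$. The first tensor therefore has rank $N$. It follows that $\beta'_{\cdot,k}=X\beta_{\cdot,k}$ and $\beta'_{\cdot,l}=Y\beta_{\cdot,l}$ for matrices over $L$ with $X^{\mathsf T}Y=I$. The second identity gives

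$$\operatorname{diag}(u')\,Y=Y\operatorname{diag}(u).$$

Thus $u'$ is a permutation of $u$. After relabelling, $Y$ is diagonal because the $u_n$ are distinct. Since $\sum_n\beta'_{n,l}=\sum_n\beta_{n,l}$, linear independence gives $Y=I$, and then $X=I$. ∎

### 4.2. Rigid blocks

Fix a face of dimension $m\ge2$, with vertex set $V=\{0,1\}^m$ and $q=2^m$. Write $\varphi_k=\partial\varphi/\partial z_k$. For $S\subseteq V$, put

$$w^S=\prod_{k\in S}w_k,\qquad\sigma(S)=\sum_{k\in S}k\in\mathbb Z^m.$$

Let $T(S)$ be the list of the $q+1$ functions $w^S$ and $w^{S\triangle\{k\}}$, $k\in V$, where $\triangle$ denotes symmetric difference.

**Lemma 5.** *The face is rigid if the following hold for some $0\le h<N$.*

*(A) There are $z^1,\dots,z^h\in\mathbb C^V$ for which the $hq$ functions $\varphi_k(z^n)$ are linearly independent.*

*(B) There are sets $S_1,\dots,S_N\subseteq V$, each of size at least two, that cover every vertex at least twice. Moreover, $w^{S_1},\dots,w^{S_h}$ and the lists $T(S_{h+1}),\dots,T(S_N)$ are together linearly independent.*

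**Proof.** Put $z=\mathbf 1+g$, where $g_k=0$ outside a set $S$ with $|S|\ge2$, and let $|g_k|\to\infty$ for all $k\in S$. By Eq. (2),

$$\frac{\varphi}{g^S}\to w^S,\qquad\frac{\varphi_k}{g^S}\to w^{S\cup\{k\}}\ \ (k\notin S),\qquad\frac{\varphi-g_k\varphi_k}{g^{S\setminus\{k\}}}\to w^{S\setminus\{k\}}\ \ (k\in S).$$

Apply this to each $\beta_n$ with $S=S_n$. The constraints $\sum_n\beta_{n,k}=1$ can be maintained, because at least two terms of each sum tend to infinity. By (B), the functions $\varphi(\beta_n)$ for all $n$, together with $\varphi_k(\beta_n)$ for $n>h$, are independent on a non-empty Zariski-open set.

Since $h<N$, the vectors $\beta_1,\dots,\beta_h$ are unconstrained. By (A), we can choose a point of this open set at which the $\varphi_k(\beta_n)$ with $n\le h$ are also independent. Set $u_n=0$ for $n\le h$ and $u_n=1$ otherwise. For a variation $(\dot\beta,\dot u)$,

$$\dot P=\sum_n\dot u_n\varphi(\beta_n)+\sum_{n>h}\sum_k\dot\beta_{n,k}\varphi_k(\beta_n),\qquad\dot Q=\sum_{n,k}\dot\beta_{n,k}\varphi_k(\beta_n).$$

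The equation $\dot P=0$ forces $\dot u=0$ and $\dot\beta_n=0$ for $n>h$. The equation $\dot Q=0$ then forces the remaining variations to vanish. ∎

For a square, number the vertices $00,10,01,11$ as $1,2,3,4$, and write $w_{12}=w_1w_2$ and so on.

**Lemma 6.** *For $m=2$, the span of the $w^S$ has a basis of thirteen functions: the four $w_k$, the edge products $w_{12},w_{13},w_{24},w_{34}$, the four triple products and $w_{1234}$. The diagonal products $w_{14}$ and $w_{23}$ are proportional, and each is a positive combination of the triple products.*

**Proof.** By Eq. (4), $w_{14}=\rho w_{23}$ for a constant $\rho>0$. The triple products are therefore positive multiples of the four functions $w_{23}w_k$, whose sum is $w_{23}$. As $\sum_kw_k=1$, the thirteen functions span.

In a linear relation among them, evaluation at the vertices removes the $w_k$, and restriction to the edges removes the edge products. What remains has the form $Z\sum_kc_kv_k=c\,v_2v_3$. Since $Z$ does not divide a monomial, all coefficients vanish. ∎

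The next two lemmas are proved in Appendices A and B.

**Lemma 7.** *Condition (A) holds for $m=2$ and $h\le3$, and for $m\ge3$ and $h\le q-2$.*

**Lemma 8.** *For all sufficiently large $m$, the sums $\sigma(S)$ take at least $(q/(4\sqrt m))^m$ values. For every $m$, the pairs $(|S|,\sigma(S))$ take at most $(q+1)(2.07\,q/\sqrt m)^m$ values.*

**Lemma 9 (Rigidity property).** *For all positive rule weights, the following blocks are rigid:*

*(i) five consecutive rules, when $M=1$ and $N=3$;*

*(ii) an $m$-dimensional face, when $m\ge2$ and $3\le N\le2^m+1$;*

*(iii) an $m$-dimensional face, when $m$ is sufficiently large and $3\le N\le(2^m/(29\sqrt m))^m$.*

**Proof.** *Part (i).* Take distinct utilities, and let the five rules give belief 1 to the consequent elements $1,2,3,1,2$ in turn. Consider a variation in the kernel of the differential. If adjacent rules $k,l$ are concentrated on $n,r$ respectively, then

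$$\dot b_{kl}=\dot\beta_{r,k}+\dot\beta_{n,l}=0,\qquad\dot a_{kl}=u_r\dot\beta_{r,k}+u_n\dot\beta_{n,l}=0.$$

So $\dot\beta_{r,k}=\dot\beta_{n,l}=0$. Each of the three middle rules has two vanishing variations, and hence all three vanish. The equations $\dot a_k=0$ for these rules give $\dot u=0$. Each end rule has one vanishing variation, and the other two vanish by normalisation and $\dot a_k=0$.

*Part (ii) for $m=2$.* Use Lemma 5 with $h=N-2$. Let the last two sets be $\{1,2\}$ and $\{3,4\}$. Their lists consist of $w_{12}$, $w_{34}$, the four $w_k$ and the four triple products. For the other sets take $V$ if $N=3$, take $\{1,3\}$ and $\{2,4\}$ if $N=4$, and take all three if $N=5$. Lemma 6 gives (B), and Lemma 7 gives (A).

*Independence of separated lists.* We work with Laurent polynomials in $t$. The *width* in a variable is the largest exponent minus the smallest. Widths add under multiplication, and $Z$ has width one in each variable.

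For $S\ne\emptyset$, a non-trivial combination of $T(S)$ has the form $w^SE$, where

$$ZE=X+cZ+YZ^2.$$

Here $X$ is a combination of the $v_k$ with $k\notin S$, and $Y$ is a combination of the $1/v_k$ with $k\in S$. Suppose $E=0$. Then $Z$ divides $X$, so $X$ is a constant multiple of $Z$. As $X$ lacks a monomial of $Z$, it is zero. Then $c=-YZ$ forces $c=Y=0$, a contradiction.

Thus $t_1\cdots t_mZE$ is a non-zero polynomial of degree at most three in each variable. Let $\nu$ denote the lexicographically least exponent, extended to quotients by subtraction. Since $\nu(Z)=0$,

$$\nu(w^SE)\in\sigma(S)+\{-1,0,1,2\}^m.\tag{10}$$

Call two sets *separated* if their sums differ by at least four in some coordinate. Functions with distinct values of $\nu$ are independent. By Eq. (10), the lists of pairwise separated non-empty sets are therefore together independent.

*Part (ii) for $m\ge3$.* Let $H_0=\{k:k_1=0\}$ and $H_1=\{k:k_1=1\}$. These sets are separated, and together with $V$ they cover every vertex twice. Every combination of $T(H_0)$ and $T(H_1)$ becomes a Laurent polynomial on multiplication by $Z^{q/2+1}$. A non-zero combination of $T(V)$ has the form $v^V(c+YZ)/Z^q$. It does not have this property, because $c+YZ$ has widths at most two and $q/2-1\ge3$. So the three lists give $3(q+1)$ independent functions.

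Put $h=N-3\le q-2$. Lemma 7 gives (A), and it also shows that the $w^S$ span at least $q(q-2)$ dimensions. Those with $|S|\le1$ span $q$ dimensions. Those with $|S|\ge2$ therefore span at least $q(q-3)\ge3(q+1)+h$ dimensions. We can thus add $h$ more sets so that (B) holds.

*Part (iii).* Take $h=0$. For $m\ge4$, the sets $H_0,H_1,V$ are pairwise separated. Extend them greedily to a separated family of sets of size at least two. Each chosen set excludes at most $7^m$ sums, and only $q$ sums come from sets of size at most one. By Lemma 8, the family can be extended to any size $N\ge3$ with

$$N\le7^{-m}\big((q/(4\sqrt m))^m-q\big).$$

For large $m$ this includes the stated range, and Lemma 5 applies. ∎

### 4.3. Proofs of the theorems

**Proof of Theorem 1.** By Lemmas 1(i) and 3, we may assume that the grids and weights agree and that $P'=P$ and $Q'=Q$. If the outputs were equal, the affine change of utilities is the identity. Add consequent elements with zero belief to $f'$ until it has $N$ of them. We show that the utilities and belief degrees agree. Since generic belief degrees are positive, this also shows that nothing was added.

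In cases (b) and (c), every face of dimension $M-1$ is rigid by Lemma 9. For (c) we use

$$\left(\frac{2^{M-1}}{29\sqrt{M-1}}\right)^{M-1}\ge\left(\frac{2^M}{116\sqrt M}\right)^M.$$

The ends of any edge lie in opposite facets of a local region. Lemma 4 therefore identifies every rule. The relabelling is the same each time, because it is fixed by $u'=u$.

In case (a), every local region is rigid. Let $k$ be a rule that is not a corner of $U$, so that $2\le k_i\le J_i-1$ for some $i$. As $J_i\ge4$, it has a neighbour $l$ in direction $i$ with $2\le l_i\le J_i-1$. These rules lie in disjoint local regions, one on either side of the edge joining them, and Lemma 4 applies. For a corner rule, the utilities and all other rules of its local region $B$ are now identified. The map $\Psi_B$ is affine in the remaining rule, and its linear part is injective by rigidity. So this rule is identified too.

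In case (d), apply Lemma 4 to the blocks of rules 1–5 and 6–10. This identifies the utilities and rules 5 and 6. If rule $k$ is known, an adjacent rule $l$ is determined by normalisation and the values $a_l$ and $b_{kl}$, since $\mathbf1,u,\beta_{\cdot,k}$ are independent in $\mathbb R^3$. Induction completes the proof. ∎

**Proof of Theorem 2.** Fix everything except the $(N-1)K$ free belief degrees. We show that $P$ and $Q$ depend on them through fewer than $(N-1)K$ real polynomial functions. There are fewer than $K$ local regions and fewer than $MK$ edges.

For $M=1$, the $3K-2$ numbers $a_k,a_{kl},b_{kl}$ suffice. For $M=2$, Lemma 6 shows that one number per rule, two per edge and ten per local region suffice. These are fewer than $15K$.

For general $M\ge2$, the function $w^S$ is a constant multiple of $t^{\sigma(S)}/Z^{|S|}$. By Lemma 8, the number of coefficients of $P$ and $Q$ in one local region is at most

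$$2(2^M+1)\big(2.07\cdot2^M/\sqrt M\big)^M\le\big(7\cdot2^M/\sqrt M\big)^M-1\le N-1.$$

A generic point has positive belief degrees, and the polynomial map has constant rank near it. By the constant rank theorem, its fibre contains a manifold of admissible belief degrees of positive dimension. The utilities are distinct, so different points of this manifold give inequivalent systems. ∎

**Corollary 1 (Consistency of training).** *Let $f$ satisfy the hypotheses of Theorem 1. Draw inputs independently from a distribution with support $U$. Observe their outputs with independent, identically distributed errors that are independent of the inputs and have mean zero and finite variance. Let $\Theta$ be a compact set of admissible parameter vectors with the same $J_i$ and $N$, containing that of $f$. Almost surely, as the sample size grows, every limit point of global minimisers of the mean squared error over $\Theta$ is equivalent to $f$.*

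**Proof.** The output is jointly continuous in the input and the parameters. By the uniform strong law of large numbers [9], the mean squared error of $f'$ converges uniformly on $\Theta$ to the error variance plus $\mathbb E(f'-f)^2$. Every limit point of minimisers therefore has output $f$ on $U$, and Theorem 1 applies. ∎

## 5. Identifiability of hierarchical BRB systems

A *hierarchy* is a rooted tree whose leaves are distinct inputs. Each internal node has at least two children and is a BRB system whose attributes are their numerical values. The referential values of an intermediate attribute run from the smallest to the largest utility of the child that produces it. The root gives the output $f$. An invertible affine change of a child's utilities, applied also to the corresponding referential values of its parent, leaves $f$ unchanged. We call this a *change of intermediate scale*.

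Define regular input points recursively. Every interior point of its interval is regular for a leaf. A point is regular for an internal node if it is regular for all the children, and their values lie inside a local region at a point where all partial derivatives of the node's function are non-zero.

Suppose all rule bases are generic. By Lemma 1(i) and induction, the regular points of a node form an open set of full measure. On this set, its value is analytic and has non-zero partial derivatives in all the inputs below it.

Moreover, all but finitely many values of a node are taken at regular points. Inductively, the values of its children at these points form a dense subset of a box, and in each local region this subset is semialgebraic in $t$. By the Tarski–Seidenberg theorem its image is a finite union of intervals and points, and by continuity the image is dense in the range.

We call a hierarchy *generic* if all its rule bases are generic and every interior referential value of an intermediate attribute is taken at a regular point of the child. Among hierarchies in which every rule is activated by some input, this excludes a null set of parameters.

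**Theorem 3 (Reconstruction theorem).** *Let $f$ be a generic hierarchy in which every rule is activated by some input. Suppose every attribute has $J\ge4$ referential values and every rule base has $N$ consequent elements, where $3\le N\le2^m+1$ and $m\ge2$ is the least number of attributes of a rule base.*

*Let $f'$ be a hierarchy on the same input box, with any tree, at most $J$ referential values per attribute and at most $N$ consequent elements per rule base. If $f'=f$ on the input box, the trees coincide, and corresponding rule bases are equivalent after changes of intermediate scale.*

In particular, the theorem covers three, four or five consequent elements for trees of every shape and depth.

**Proof.** We use induction on the number of inputs. For the induction, we allow each input to range over only a subinterval of its referential range, with activation and regularity understood on the resulting box. Since every rule is activated, the attributes of each rule base of $f$ fill a box whose interior meets all its local regions.

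Choose a node of $f'$ whose children are all leaves. Let $B$ be this set of inputs and $g'$ the function of the node. Then $f$ depends on the inputs in $B$ only through $g'$. Since the partial derivatives of $f$ are non-zero almost everywhere, $g'$ is nowhere locally constant. Hence the gradient of $f$ in the inputs of $B$ is a non-zero multiple of $\nabla g'$ almost everywhere.

Now take the lowest node of $f$ that lies above all of $B$. Let $g$ be its function, let $y_a$ be the values of its children, and let $R_{ab}=\partial_ag/\partial_bg$. At least two children contain inputs from $B$. If $i,j\in B$ belong to different children $a,b$, the chain rule gives

$$R_{ab}(y)\,\frac{\partial_iy_a}{\partial_jy_b}=\frac{\partial_ig'}{\partial_jg'}\tag{11}$$

almost everywhere.

First, every child contains an input from $B$. If a child $c$ did not, varying its inputs in Eq. (11) would show that $R_{ab}$ is independent of $y_c$ on an open set. This contradicts Lemma 1(iii).

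Second, every child is a leaf. Suppose that $a$ is not, and let $A$ be an interior referential value of $y_a$. Choose a regular point of $a$ at which $y_a=A$. There $y_a$ has non-zero partial derivatives in at least two inputs. We may therefore move along the hypersurface $y_a=A$ to avoid the referential hyperplanes of $g'$. Choose regular inputs for the other children that avoid these hyperplanes too.

Near the resulting point, $g'$ and the values of all the children are analytic. Along a line in direction $i$, only $y_a$ changes, and it is an analytic coordinate. Eq. (11) thus extends $R_{ab}$ meromorphically across $y_a=A$ on a family of lines of positive measure. This contradicts Lemma 1(ii).

So $B$ is exactly the set of children of this node, and $g'$ has the same contours as $g$. By Theorem 1(a), the two rule bases are equivalent after an affine change of utilities. If $B$ contains all the inputs, both nodes are roots, and $f'=f$ makes this change the identity.

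Otherwise, make the change of intermediate scale and replace the common node in both trees by a new input that ranges over its values. Activation of all rules and genericity are preserved, and the outputs still agree. The number of inputs has decreased, so the induction hypothesis completes the proof. ∎

## 6. Illustrative examples

**Example 1.** The first initial rule base of [3] has one attribute, utilities $(-0.5,0,0.5,1,1.5)$ and two rules with belief distributions $(0,1,0,0,0)$ and $(0,0,0,1,0)$. Replace the first distribution by $(0.75,0,0,0,0.25)$. In both versions $a_k=0$, $a_l=1$ and $a_{kl}=b_{kl}=0$, so by Eq. (7) the outputs are identical. Yet one rule says that the consequent is certainly 0, and the other says that it is certainly one of the two extremes.

The zeros in this example are not the cause. By the proof of Theorem 2, a generic single-input system with five consequent elements and $K$ rules lies in a family of dimension at least $K+2$ with the same output. No amount of numerical data can select one member of this family.

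**Example 2.** The gas furnace model of [3] has $M=2$, $J_1=J_2=5$ and $N=5$, so its architecture satisfies Theorem 1(a). For almost every system with this architecture, the contours of the output determine all 125 belief degrees. Under weighted averaging, these degrees would enter the output through only 25 expected utilities. The particular trained table printed in [3] contains zeros and is not generic, so the theorem makes no assertion about that table.

## 7. Conclusion and discussion

The ER formula multiplies the belief degrees of simultaneously activated rules. We have shown that, for generic systems of the sizes in Theorem 1, these products leave enough information in one numerical output to determine every belief distribution. With at least two attributes, the contours already contain this information. That is why it survives further layers of inference and why hidden rule bases can be reconstructed. The number of consequent elements that can be resolved is three for one attribute with enough rules, and grows as $2^{M^2-\frac12M\log_2M+O(M)}$ with the number of attributes.

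Several questions remain open.

1. The exact limit on $N$ is not determined for $M\ge2$. For two attributes with at least four referential values each, the range $6\le N\le15$ is left open.
2. The results establish uniqueness and consistency. They give no efficient recovery algorithm and no explicit bound on sensitivity to noise, which may be large near non-generic systems.
3. Incomplete rules, hierarchies that pass whole belief distributions, and hierarchies whose branches share inputs are not covered.

## Appendix A. Proof of Lemma 7

We repeatedly use the following fact. If linear combinations of $d$ functions converge to $d$ independent functions as a parameter varies, then the original functions are independent for some value of the parameter.

*The case $m=2$.* Take $z^1=\mathbf1$, $z^2=\mathbf1+\varepsilon(1,1,1,0)$ and $z^3=(1+\lambda)\mathbf1$, with $\varepsilon\to0$ and $\lambda\to\infty$.

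The first point gives $\varphi_k(z^1)=w_k$. For the second, the limits of $(\varphi_k(z^2)-w_k)/\varepsilon$ are

$$w_{12}+w_{13},\qquad w_{12}+w_{23},\qquad w_{13}+w_{23},\qquad w_{14}+w_{24}+w_{34}.$$

They span the same space as $w_{12}$, $w_{13}$, $w_{23}$ and $w_{24}+w_{34}$. For the third, $\varphi_k(z^3)/\lambda^3\to w_{1234}$, and $(\varphi_k(z^3)-\varphi_l(z^3))/\lambda^2$ tends to $w^{V\setminus\{l\}}-w^{V\setminus\{k\}}$.

These differences span the combinations of triple products whose coefficients sum to zero. By Lemma 6, $w_{23}$ is not among them. We obtain twelve independent limits.

*The case $m\ge3$.* For $y\in\mathbb C^V$,

$$\varphi_k(\mathbf1+cy)=\sum_{j\ge1}c^{j-1}Z^{-j}E_{j,k},\qquad E_{j,k}=v_k\sum_{S\not\ni k,\ |S|=j-1}y^Sv^S.$$

Take $z^n=\mathbf1+c_ny$ with distinct $c_n\to0$. Divided differences in $c$ converge to the functions $Z^{-j}E_{j,k}$ with $j\le h$, so it suffices to prove that these are independent.

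We have $E_{1,k}=v_k$. In a relation whose largest index is $j\ge2$, multiplication by $Z^j$ gives a non-trivial combination of the $E_{j,k}$ that is divisible by $Z$. It is therefore enough to show, for each $2\le j\le q-2$, that the $E_{j,k}$ are independent modulo $Z$ for some $y$. The same then holds for general $y$ and all such $j$ simultaneously.

Choose $W\subset V$ of size $j+1$ containing $0$ and $e_1$. Put $y=\varepsilon$ at these two vertices, $y=1$ on the rest of $W$, and $y=0$ elsewhere. For $k\in W$,

$$y_kE_{j,k}=\sum_{l\in W\setminus\{k\}}y^{W\setminus\{l\}}v^{W\setminus\{l\}}.$$

These polynomials span the same space as the monomials $v^{W\setminus\{l\}}$, $l\in W$. For $k\notin W$, we have $E_{j,k}\to v_kv^{W\setminus\{0,e_1\}}$ as $\varepsilon\to0$. After division by $v^{W\setminus\{0,e_1\}}$, the exponents of the resulting monomials form the set

$$\Omega=(e_1-W)\cup(V\setminus W).$$

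The cubes $V$ and $e_1-V$ share only $0$ and $e_1$, so these $q$ exponents are distinct.

Suppose $YZ$ is supported in $\Omega$ for a Laurent polynomial $Y$. Newton polytopes add under multiplication. Thus, for every exponent $r$ of $Y$, the cube $r+[0,1]^m$ lies in the convex hull of $\Omega$. Every point $p$ of that hull satisfies $0\le p_1\le1$, as well as $|p_i|\le1$ and $|p_i-p_l|\le1$ for $i,l\ge2$. Hence $r=0$ or $r=(0,-1,\dots,-1)$.

So $YZ$ is a combination of two polynomials with supports exactly $V$ and $e_1-V$. Since $3\le|W|<q$, the set $\Omega$ omits a point of each cube that is not in the other. Both coefficients therefore vanish, and $Y=0$. ∎

## Appendix B. Proof of Lemma 8

Give $V$ the uniform distribution, and let $\epsilon_i=2k_i-1$ be the associated independent signs.

*Upper bound.* Bessel's inequality for the indicator of $S$ gives

$$\sum_i\big((2\sigma_i(S)-|S|)/q\big)^2\le\tfrac14.$$

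For fixed $|S|$, the sum $\sigma(S)$ thus lies in a ball of radius $q/4$. The unit cubes centred at its lattice points lie in a ball of radius $q/4+\sqrt m/2\le q/2$. This ball has volume at most $(2\pi e/m)^{m/2}(q/2)^m\le(2.07\,q/\sqrt m)^m$. There are $q+1$ possible values of $|S|$.

*Lower bound.* For large $m$, choose greedily $m^2$ pairwise disjoint edges of the cube, with $m$ in each direction. Selecting one end of each edge produces every sum in $\sigma_0+\{0,\dots,m\}^m$, for a fixed vector $\sigma_0$. Let $V_0$ be the set of remaining vertices, and put

$$\Gamma=\Big\{\sum_{k\in V_0}c_kk:\ 0\le c_k\le1\Big\}.$$

Each point of $\Gamma$ has a representation with at most $m$ fractional coefficients, obtained from a vertex of the polytope of its representations. It therefore equals $\sigma(S)+r$ with $S\subseteq V_0$ and $r\in[0,m]^m$. The reserved edges can supply the integer part of $r$. Hence $\sigma_0+\Gamma$ is covered by the unit cubes $\sigma(S)+[0,1)^m$, $S\subseteq V$, and the number of sums is at least the volume of $\Gamma$.

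For a unit vector $\xi$, the variable $\langle\xi,\epsilon\rangle$ is symmetric, with second moment 1 and fourth moment at most 3. By symmetry and Hölder's inequality,

$$\mathbb E|\langle\xi,k\rangle|\ge\tfrac12\mathbb E|\langle\xi,\epsilon\rangle|\ge\frac1{2\sqrt3}.$$

For large $m$, the extent of $\Gamma$ in direction $\xi$ is therefore

$$\sum_{k\in V_0}|\langle\xi,k\rangle|\ge\frac q{2\sqrt3}-2m^{5/2}\ge\frac q4.$$

As $\Gamma$ is convex and centrally symmetric, it contains a ball of diameter $q/4$, and hence a cube of side $q/(4\sqrt m)$. ∎
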